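# The $s^2/N$ Law for Inversion-Based Fault Estimation: Unknown Exosystems with Modes in the Closed Unit Disc, Away from the Plant Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a fault from $N$ outputs of a known, observable, left-invertible discrete-time MIMO system with nondegenerate Gaussian noise of level $\sigma$ and unknown initial state. The fault has arbitrary amplitude and comes from an unknown exosystem of order $s$. Its modes lie in the closed unit disc, at least a fixed distance from the invariant zeros, and may be repeated or arbitrarily close to one another. Suppose that $N$ exceeds a constant multiple of $s$, and fix an estimation delay no smaller than that of the plant. We show that the minimax mean-square error is governed by $t=s^2/N$. For $t\le1$ it is $\sigma^2t$, wherever the zeros lie. For $t\ge1$ it is $\sigma^2$ for minimum phase systems, $\sigma^2t^{2b-1}$ if the outermost zeros lie on the unit circle with largest index $b$, and $\sigma^2e^{\Theta(t)}$ if a zero lies outside the circle. All these rates hold up to powers of $\log N$. The upper bounds are attained by convex programming. The lower bounds hold even when the exosystem is known.

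## 1. Introduction

An arbitrary input of a linear system can be recovered by a stable inverse with finite delay only if the invariant zeros lie inside the unit circle ([2], [3], and [5] for a data-driven version). Zeros outside the circle can be treated approximately by preview [4], but zeros on the circle cannot. Naderi and Khorasani [1] avoided both obstructions by restricting the fault. They designed unbiased filters for steps and ramps, for systems with no zero at $z=1$, and left broader categories of faults as an open problem.

Steps and ramps are outputs of exosystems of orders one and two. For a known exosystem, an unbiased observer can be obtained by state augmentation [8]. Inputs with known frequencies are treated in [7], and noise-free inputs with a known period in [6]. Adaptive observers estimate unknown frequencies asymptotically [9]. These results do not say how rich a fault can be recovered from a noisy record of given length, or how the answer depends on the zeros.

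The closest quantitative results concern signals that satisfy an unknown recurrence and are observed directly, without a plant. Juditsky, Nemirovski and their collaborators fit a filter to the data by convex optimization ([10], [11]). Ostrovskii [12] obtained a nearly optimal total squared error over the record, of order $\sigma^2s$ up to logarithms. Fault estimation needs the value at the *end* of the record. Combining a total error of order $\sigma^2s$ with endpoint inequalities for exponential sums ([13], [14]) gives $\sigma^2s^3/N$. We know of no better bound at the endpoint.

This paper determines the endpoint error for every observable, left-invertible plant, up to logarithmic factors and the constant in one exponent. The assumptions are those listed in the abstract.

*First*, when $N\ge s^2$ a convex program attains the optimal order $\sigma^2s^2/N$ without knowing the exosystem. It treats zeros inside, on and outside the circle in the same way. Even without a plant, this removes a factor $s$ from the bound above.

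*Second*, when $N\le s^2$ the three kinds of zeros separate. The error is respectively bounded, polynomial and exponential in $s^2/N$. Thus a non-minimum phase system needs about $s^2$ samples to keep the noise amplification bounded, although $O(s)$ samples suffice without noise.

*Third*, a delay of order $s^2/N+\log N$ removes this growth, while a small multiple of $s^2/N$ does not.

We borrow the principle of fitting a reproducing filter from [10]–[12]. The scale $e^{s^2/N}$ is familiar from polynomials with prescribed zeros ([15], [16]) and polynomials bounded on a grid [17]. The main new ingredient is Theorem 1. It constructs a causal inverse that is exactly unbiased and has norm about $s/\sqrt N$ in a Besov-type algebra. Its notch widths come from a Calderón–Zygmund decomposition of the modes. The algebra property is what allows the filter to be learned from the data at only a logarithmic cost.

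Section 2 states the problems and Section 3 fixes the notation. Section 4 treats known exosystems, and Section 5 treats unknown ones and gives the lower bounds. Section 6 discusses examples. The proofs are in the appendices.

## 2. Problem Statement

Consider, for $k=1,\dots,N$, the system

$$
\mathbf S:\ \begin{cases}x(k+1)=Ax(k)+Bu(k)+Lf(k)+w(k),\\ y(k)=Cx(k)+Du(k)+Ef(k)+v(k),\end{cases}\tag{1}
$$

with $x\in\mathbb R^n$ and $f\in\mathbb R^p$. The matrices and the deterministic input $u$ are known. The initial state $x(1)$ is arbitrary and unknown.

**Assumption A.**

1. The pair $(A,C)$ is observable.
2. The matrix $\begin{bmatrix}zI-A&-L\\C&E\end{bmatrix}$ has full column rank for some $z$.
3. The pairs $(w(k),v(k))$ are independent centred Gaussian vectors with covariance $\sigma^2\Sigma$, where $\Sigma$ is fixed and positive definite.

The *zeros* of $\mathbf S$ are the points at which the matrix in A(2) loses rank. The *index* $b(\beta)$ of a zero $\beta$ is its largest partial multiplicity. Fix $\gamma>0$ and put

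$$
\Lambda=\{\lambda:\ 0<|\lambda|\le1,\ \ |\lambda-\beta|\ge\gamma\text{ for every zero }\beta\ne0\}.
$$

We take $\gamma$ small enough that $\Lambda$ meets the unit circle. Let $\zeta$ be the delay operator, $(\zeta f)(k)=f(k-1)$.

**Assumption B.** The fault belongs to the class $\mathcal E_s$ of sequences $f:\mathbb Z\to\mathbb R^p$ such that $a(\zeta)f=0$ for some

$$
a(\zeta)=\prod_{i=1}^s(1-\lambda_i\zeta),\qquad\lambda_i\in\Lambda.\tag{2}
$$

Subject to $\lambda_i\in\Lambda$, this class contains polynomials, sinusoids, decaying exponentials, and their sums and products. Since $x(1)$ is arbitrary, the actual fault need only agree with such a sequence during the record.

**Remark 1.** Some separation from the zeros is necessary. A mode equal to a zero gives a fault of arbitrary size that, for a suitable $x(1)$, leaves the output unchanged.

### A. Problem 1: Unbiased inversion for a known exosystem

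Given $a$, construct a linear filter with small noise gain that is unbiased for every fault with $a(\zeta)f=0$ and every initial state.

### B. Problem 2: Fault estimation for an unknown exosystem

Given only $s$ and a delay $q$, determine and attain

$$
\mathcal R(N,s,q)=\inf_{\hat f}\ \sup_{f\in\mathcal E_s,\ x(1)}\mathbb E\,|\hat f-f(N-q)|^2 .
$$

The infimum is over all measurable functions of the record.

## 3. Notations

Throughout, $t=s^2/N$. The letters $c$ and $\kappa$ denote positive constants that depend only on the plant, $\Sigma$ and $\gamma$, and may change from line to line. We write $X\lesssim Y$ for $X\le\kappa Y$. Three constants $\kappa_1,\kappa_2,\kappa_0$ are chosen sufficiently large, in that order. We set

$$
\ell=\lceil\kappa_2(t+\log N)\rceil .
$$

The condition $N\ge\kappa_0s$ makes $N$ large and gives $\ell\le N/40$.

The *zero polynomial* is

$$
\varphi(\zeta)=\prod_{\text{zeros }\beta\neq0}(1-\beta\zeta)^{b(\beta)}.
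$$

Let $Z(\epsilon)$ be the closed $\epsilon$-neighbourhood of its roots. Fix $0<\epsilon\le\min(1/4,\gamma/2)$ so small that

$$
|1-\mu\zeta|\ge\epsilon\qquad\text{for }\zeta\in Z(4\epsilon)\tag{3}
$$

whenever $|\mu|\le1$ and $\mu$ is at distance at least $\gamma/2$ from the nonzero zeros of $\mathbf S$.

A *filter* is a Laurent polynomial $F=\sum_\nu F_\nu\zeta^\nu$, and $\nu$ is called the lag. Complex coefficients are allowed, since taking the real part of an estimate only reduces its error. The norms $\|F\|_1$ and $\|F\|_\infty$ are taken on the unit circle with normalized measure.

Let $h_j=\pi2^{-j-1}$ for $0\le j\le\log_2N$. For a bounded function on the circle define

$$
[F]=\|F\|_1+\max_jh_j^{-1/2}\,\|F(e^{ih_j}\,\cdot)-F\|_1 .
$$

This is a truncated norm of the Besov space $B^{1/2}_{1,\infty}$. The definition gives $[1]=1$ and

$$
[F]\lesssim\sqrt N\|F\|_\infty,\qquad [FG]\le\|F\|_\infty[G]+\|G\|_\infty[F],\qquad [FG]\lesssim\|G\|_{\rm Lip}[F],\tag{4}
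$$

where $\|G\|_{\rm Lip}$ is the supremum of $|G|$ plus its Lipschitz constant.

For a vector $X=(X_\nu)_{|\nu|\le N}$, with missing entries read as zero, define

$$
\|X\|_*=|X_0|+\sum_jh_j^{1/2}\max_\omega\Big|\sum_{2^j\le|\nu|<2^{j+1}}\frac{X_\nu e^{i\nu\omega}}{e^{i\nu h_j}-1}\Big| .
$$

Every denominator here has modulus at least $\sqrt2$.

## 4. The Proposed Unbiased Inversion for a Known Exosystem

### A. Reduction to a scalar equation

We first remove the state and decouple the fault channels.

**Lemma 1.** *Let Assumption A hold. There are integers $q_0,k_0\ge0$, depending only on the plant, with the following property. For each fault channel $i$, a causal linear operation on $(u,y)$ produces*

$$
\rho(k)=(\varphi g)(k)+\xi(k),\qquad g(k)=f_i(k-q_0),\qquad k_0<k\le N,\tag{5}
$$

*where $\xi$ is a centred stationary Gaussian sequence with spectral density $\lesssim\sigma^2$.*

*Proof.* See Appendix A.

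We call $q_0$ the delay of the plant. If $a$ divides $1-\varphi F$, then $F\rho=g+F\xi$. Such an $F$ is therefore an unbiased inverse for the exosystem $a$.

### B. Filters without preview

We move each mode $\lambda_i$ radially to a stable pole $\mu_i$ and form the notch filter

$$
H=\frac a{\tilde a},\qquad \tilde a(\zeta)=\prod_{i=1}^s(1-\mu_i\zeta).
$$

Truncating $H$ would leave a bias proportional to the amplitude of the fault, which is unbounded. The next lemma gives finite memory with no bias.

**Lemma 2.** *Let $0<\delta\le\epsilon$ and $0<|\mu_i|\le1-\delta$, with each $\mu_i$ at distance at least $\gamma/2$ from the nonzero zeros of $\mathbf S$. Suppose that the integer $m$ satisfies $m\ge\kappa s$ and $\delta m\ge\kappa\log m$ for a sufficiently large $\kappa$, and that*

$$
\sum_{i=1}^s\frac{1-|\mu_i|^2}{|1-\mu_i\zeta|^2}\le\frac m5\qquad\text{for }|\zeta|=1.\tag{6}
$$

*Then there is a polynomial $Q$ of degree at most $m$ such that $\tilde a$ divides $1-\varphi Q$ and $\|Q\|_\infty\le e^{-\delta m/20}$.*

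*Proof.* See Appendix B.

Condition (6) requires wide notches where the modes cluster. A small value of $[1-H]$ requires narrow notches where they are isolated. Both requirements can be met together.

**Lemma 3.** *Let $N\ge\kappa_0s$ and let $a$ be as in (2). There are poles $\mu_i$ satisfying the hypotheses of Lemma 2 with $m=\lfloor N/10\rfloor$ and $\delta=\kappa_1\log N/(2N)$, such that*

$$
\tau:=\sum_i|\lambda_i-\mu_i|\lesssim t+\sqrt t,\qquad\|H\|_\infty\le e^\tau,\qquad[1-H]\lesssim e^{2\tau}\sqrt{t\log N}.
$$

*Proof.* See Appendix C.

These lemmas lead to a solution of Problem 1.

**Theorem 1.** *Let Assumption A hold and $N\ge\kappa_0s$. For every $a$ as in (2) there is a polynomial $F^\circ$ of degree at most $N/8$ such that $a$ divides $1-\varphi F^\circ$ and*

$$
\|F^\circ\|_\infty\lesssim e^{\kappa t},\qquad[F^\circ]\lesssim e^{\kappa t}\sqrt{t\log N}.
$$

*Proof.* See Appendix D.

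**Remark 2.** The constants in Theorem 1 depend only on $\gamma$, on $\deg\varphi$, and on upper and lower bounds for the moduli of the nonzero zeros. They do not deteriorate when a zero approaches or crosses the unit circle.

### C. Filters with preview

A preview of $\ell$ samples removes the factor $e^{\kappa t}$.

**Theorem 2.** *Let Assumption A hold and $N\ge\kappa_0s$. For every $a$ as in (2) there is a filter $F$ with lags in $[-\ell,N/3]$ such that $a$ divides $1-\varphi F$ and $\|F\|_\infty+[F]\lesssim1$.*

*Proof.* See Appendix E.

## 5. The Proposed Fault Estimation for an Unknown Exosystem

### A. The estimator

Let $k_*$ be the time at which $g$ is to be estimated. Choose a preview $\ell'\in\{0,\ell\}$ with $2\ell'\le N-k_*\le N/4$, and let $\mathcal J=\{-\ell',\dots,\lfloor N/3\rfloor\}$. For a filter with lags in $\mathcal J$, put

$$
\operatorname{res}(F)=\Big\|\big(((1-\varphi F)\rho)(k_*-\nu)\big)_{\nu\in\mathcal J}\Big\|_* .
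$$

This quantity uses only the data in (5). Given radii $R_1$ and $R_2$, the estimator is

$$
\hat F\in\arg\min\{\operatorname{res}(F):\ [F]\le R_1,\ \|F\|_\infty\le R_2\},\qquad\hat g=(\hat F\rho)(k_*).\tag{7}
$$

The program is convex. We select the minimizer of least Euclidean norm.

**Lemma 4.** *Suppose that (5) holds and some filter $F$ feasible in (7) satisfies $(1-\varphi F)g=0$. Then*

$$
\mathbb E|\hat g-g(k_*)|^2\lesssim\sigma^2R_1^2(1+R_2)^2\log^3N .
$$

*Proof.* See Appendix F.

Let $b$ be the largest index of a zero on the unit circle, with $b=0$ if there is none.

**Theorem 3.** *Let Assumptions A and B hold, $N\ge\kappa_0s$ and $q_0\le q\le N/8$. Estimators built from (7), which use neither the modes nor $\sigma$, achieve the following bounds.*

1. *For every such plant, $\mathcal R\lesssim\sigma^2\,t\,e^{\kappa t}\log^4N$.*
2. *If $q\ge q_0+2\ell$, then $\mathcal R\lesssim\sigma^2\log^3N$.*
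3. *If no zero lies outside the unit circle, then $\mathcal R\lesssim\sigma^2\ell^{\max(2b-1,0)}\log^3N$.*

*In particular, these estimators are exact when $\sigma=0$.*

*Proof.* See Appendix G.

**Remark 3.** The integrals and maxima in (7) may be replaced by averages and maxima over $\kappa N$ equally spaced points. By Bernstein's inequality this changes each norm by a bounded factor. The result is a second-order cone program with $O(N\log N)$ cone constraints. After the radii are enlarged by a constant factor, it has the same guarantees.

### B. Lower bounds

Fix $\lambda\in\Lambda$ with $|\lambda|=1$, and put $d=\lfloor s/2\rfloor$.

**Theorem 4.** *Let Assumption A hold, $s\ge2$, $N\ge\kappa_0s$ and $q\ge q_0$. The following bounds hold even if the fault is known to satisfy $(1-\lambda\zeta)^d(1-\bar\lambda\zeta)^df=0$.*

1. *For fixed $q$, we have $\mathcal R\gtrsim\sigma^2\min(t,1)$. Here the constants, including $\kappa_0$, may depend on $q$.*
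2. *There are $c,\kappa>0$ such that, if $t\ge\kappa$ and $q\le q_0+ct$, then every zero $\beta\ne0$ gives*

$$
\mathcal R\gtrsim\sigma^2\sum_{0\le\nu\le ct}(1+\nu)^{2b(\beta)-2}|\beta|^{2\nu}.
$$

*Proof.* See Appendix H.

When $1\in\Lambda$ we may take $\lambda=1$. Polynomial faults, the direct generalization of steps and ramps, then already give these lower bounds.

### C. Minimum phase, unit-circle and non-minimum phase systems

We can now state the solution of Problem 2.

**Theorem 5.** *Let Assumptions A and B hold and fix $q\ge q_0$. With constants that may also depend on $q$, the following bounds on $\mathcal R(N,s,q)/\sigma^2$ hold for all $s\ge2$ and $N\ge\kappa_0s$.*

| Range | Zeros | Lower bound | Upper bound |
|---|---|---|---|
| $t\le1$ | anywhere | $ct$ | $\kappa t\log^4N$ |
| $t\ge1$ | all inside the circle | $c$ | $\kappa\log^3N$ |
| $t\ge1$ | some on the circle, none outside | $ct^{2b-1}$ | $\kappa t^{2b-1}\log^{2b+2}N$ |
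| $t\ge1$ | some outside the circle | $ce^{ct}$ | $\kappa e^{\kappa t}\log^4N$ |

*Proof.* The upper bounds follow from parts 1 and 3 of Theorem 3, since $\ell\lesssim t\log N$ for $t\ge1$. The lower bounds follow from part 1 of Theorem 4 when $t$ is below a large constant, and for the second row. The remaining cases follow from part 2. ∎

For a known exosystem, the filter of Theorem 1 has variance $\lesssim\sigma^2e^{\kappa t}$, with no logarithm. Consider a plant with a zero outside the circle, a fixed delay $q\ge q_0$, and $N\ge\kappa_0s$. By Theorem 4, unbiased filters of uniformly bounded variance exist for all exosystems (2) if and only if $s^2/N$ stays bounded.

## 6. Case Studies

We apply Theorem 5 to three systems from [1] and to one that is excluded there. Rates are stated up to logarithms.

For the *first case*, take $(z-1.5)/(z-0.5)$. Here $\varphi=1-1.5\zeta$, $q_0=0$, and we may take $\gamma=1/2$ and allow all nonzero modes in the closed disc. The error is of order $\sigma^2s^2/N$ when $N\ge s^2$. With $N\asymp s^{3/2}$ samples, every estimator with a fixed delay has worst-case error at least $c\sigma^2e^{c\sqrt s}$.

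For the *second case*, take $(z+1)(z^2+1)/z^4$. The zeros $-1$ and $\pm i$ are simple, so $b=1$. For modes separated from these points, the error is of order $\sigma^2s^2/N$ throughout the range $N\ge\kappa_0s$.

The *third case* is the two-input system of [4], whose zeros are reported in [1] as $0.6072$ and $1.9928$. With a fixed delay it behaves like the first case. By Theorems 3 and 4, a delay of order $s^2/N+\log N$ removes the exponential growth, and a delay below $cs^2/N$ does not.

For the *fourth case*, take $(z-1)^2/z^2$. Steps and ramps are invisible when the initial state is unknown. Faults with modes separated from $1$ can still be estimated, with error of order $\sigma^2\max(t,t^3)$.

## 7. Conclusion

For faults with modes in the closed unit disc and away from the zeros, the difficulty of inversion is governed by $s^2/N$. When this ratio is at most one, the location of the zeros affects only constants, and not knowing the exosystem costs at most logarithmic factors in the worst case. When it is large, the zeros decide between bounded, polynomial and exponential noise amplification. We have not determined the exact logarithmic factors or the constant in the exponent. The plant model is assumed known throughout.

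## Appendix A: Proof of Lemma 1

By observability, choose $K$ such that $A_0=A-KC$ is nilpotent. Run the observer

$$
\hat x(k+1)=A\hat x(k)+Bu(k)+Kr(k),\qquad r=y-C\hat x-Du,\qquad\hat x(1)=0.
$$

The error $\tilde x=x-\hat x$ satisfies

$$
\tilde x(k+1)=A_0\tilde x(k)+(L-KE)f(k)+w(k)-Kv(k),\qquad r=C\tilde x+Ef+v.\tag{8}
$$

For $k>n$, the residual $r$ is therefore $P(\zeta)f$ plus a finite moving average of the noise, where

$$
P(\zeta)=E+\zeta C(I-\zeta A_0)^{-1}(L-KE)
$$

is a polynomial matrix.

Output injection is a constant invertible row operation on the matrix in A(2). Also, $zI-A_0$ is invertible for $z\ne0$. Hence $P$ has full column normal rank, and its partial multiplicities at $1/\beta$ are those of $\mathbf S$ at $\beta\ne0$.

Take a real Smith form

$$
UPV=\begin{bmatrix}\operatorname{diag}(d_1,\dots,d_p)\\0\end{bmatrix},\qquad d_1\mid\dots\mid d_p,
$$

with $U$ and $V$ unimodular. After scaling, $d_p=\zeta^{q_0}\varphi$ for some $q_0\ge0$. The polynomial matrix $W=V\,[\operatorname{diag}(d_p/d_i)\ \ 0]\,U$ satisfies $WP=\zeta^{q_0}\varphi I$. The components of $Wr$ give (5). ∎

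## Appendix B: Proof of Lemma 2

Let $\mathcal V$ be the $s$-dimensional space of two-sided sequences annihilated by $\tilde a$. For $Y\in\mathcal V$, the function $\hat Y(\zeta)=\sum_{k\ge0}Y(k)\zeta^k$ is a polynomial of degree less than $s$ divided by $\tilde a$. Write $\|Y\|^2=\sum_{k\ge0}|Y(k)|^2$ and

$$
\mathcal B(\zeta)=\prod_i\frac{\zeta-\bar\mu_i}{1-\mu_i\zeta}.
$$

The quotient $\hat Y/\mathcal B$ is analytic for $|\zeta|\ge1$, vanishes at infinity, and has $L^2$ norm $\|Y\|$ on the circle. By Cauchy–Schwarz,

$$
|\hat Y(\zeta)|\le|\mathcal B(\zeta)|\,\|Y\|\,(|\zeta|^2-1)^{-1/2}\qquad(|\zeta|>1).\tag{9}
$$

Put $\eta=\delta/4$ and $\mathcal D=\{|\zeta|\le1+\eta\}\cup Z(\eta)$. By (3) and $|\mu_i|\le1-\delta$, this set contains no point $1/\mu_i$. Its boundary has length $\lesssim1$. On the boundary, $1+\eta\le|\zeta|\lesssim1$ and $|\varphi|\gtrsim\eta^{\deg\varphi}$.

We claim that

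$$
|\mathcal B(\zeta)|\le|\zeta|^{m/2}\qquad\text{on }\partial\mathcal D.\tag{10}
$$

The identity $|\zeta-\bar\mu|^2-|1-\mu\zeta|^2=(|\zeta|^2-1)(1-|\mu|^2)$ gives

$$
\log|\mathcal B(\zeta)|\le\frac{|\zeta|^2-1}{2}\sum_i\frac{1-|\mu_i|^2}{|1-\mu_i\zeta|^2}.
$$

If $|\zeta|=1+\eta$, then $|1-\mu_i\zeta|\ge\frac34\big|1-\mu_i\zeta/|\zeta|\big|$. By (6), the right side is then at most $2\eta m/5\le(m/2)\log(1+\eta)$. If $\zeta\in Z(\eta)$, then (3) bounds the right side by a constant times $s\log|\zeta|$. Since $m\ge\kappa s$, this proves (10).

For $k\in\mathbb Z$ define

$$
X(k)=-\sum_{\tilde a(\zeta_0)=0}\operatorname{Res}_{\zeta_0}\frac{\hat Y(\zeta)\zeta^{-k-1}}{\varphi(\zeta)},
$$

where each distinct root is counted once. Applying $\tilde a$ cancels these poles, so $X\in\mathcal V$. By the residue theorem, $\varphi X$ agrees with $Y$ for $k\ge0$, and hence everywhere. Thus $\varphi$ acts bijectively on $\mathcal V$.

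For $k\ge0$, the residue theorem also gives

$$
X(k)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{\hat Y(\zeta)\zeta^{-k-1}}{\varphi(\zeta)}\,d\zeta .
$$

The same formula without $\varphi$ gives $Y(k)$. By (9) and (10),

$$
|X(k)|+|Y(k)|\lesssim\eta^{-\deg\varphi-1}(1+\eta)^{-k/2}\|Y\|\qquad(k\ge m).
$$

Now $(1+\eta)^{-m/2}\le e^{-\delta m/10}$, $\eta^{-1}\le4m$, and $\delta m\ge\kappa\log m$ with $\kappa$ large. Hence $\sum_{k>m}|Y(k)|^2\le\frac12\|Y\|^2$, and consequently

$$
|X(m)|\le\frac{e^{-\delta m/20}}{\sqrt{m+1}}\Big(\sum_{k=0}^m|Y(k)|^2\Big)^{1/2}.
$$

By the Riesz representation theorem there is a polynomial $Q$ of degree at most $m$ with $X(m)=(QY)(m)$ for all $Y\in\mathcal V$. Its coefficients have Euclidean norm at most $e^{-\delta m/20}/\sqrt{m+1}$, which gives the bound on $\|Q\|_\infty$.

We have shown that $((1-\varphi Q)X)(m)=0$ for every $X\in\mathcal V$. Since $\mathcal V$ is shift invariant, $1-\varphi Q$ annihilates $\mathcal V$. It is therefore divisible by $\tilde a$. ∎

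## Appendix C: Proof of Lemma 3

*Choice of the poles.* Put

$$
\alpha=\frac N{\kappa_1\log N},\qquad\delta_*=\frac{\kappa_1(s+\log N)}N .
$$

For $\kappa_0$ large we have $\delta_*\le\epsilon$. Place the mode $\lambda_i$ at the point $\bar\lambda_i/|\lambda_i|$ of the circle. For a half-open dyadic arc $I$ of length $|I|$, let $s_I$ be the number of modes in $I$, counted with multiplicity.

Select the maximal dyadic arcs with $s_I>\alpha|I|$. They are disjoint and contain all the modes. A selected arc other than the whole circle has a parent that fails the inequality, so it satisfies

$$
s_I\le2\alpha|I|,\qquad|I|\ge1/(2\alpha).\tag{11}
$$

For a mode in the selected arc $I$, set

$$
\delta_I=\min(|I|,\delta_*),\qquad\mu_i=\lambda_i\min\Big(1,\frac{1-\delta_I}{|\lambda_i|}\Big).
$$

Then $\delta_I\ge1/(2\alpha)=\delta$ and $|\lambda_i-\mu_i|\le\delta_I\le\gamma/2$. Also $\tau\le s\delta_*\lesssim t+\sqrt t$.

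*Verification of (6).* At $\zeta=e^{i\omega}$, a mode in $I$ contributes at most

$$
\frac2{|1-\mu_i\zeta|}\lesssim\frac1{\delta_I+\operatorname{dist}(\omega,I)}.
$$

The arcs with $\delta_I=\delta_*$ contribute $\lesssim s/\delta_*$ in total. By (11), any other selected arc contributes

$$
\lesssim\frac{\alpha|I|}{|I|+\operatorname{dist}(\omega,I)}\lesssim\alpha\int_I\frac{d\theta}{\alpha^{-1}+\operatorname{dist}(\theta,\omega)} .
$$

The arcs are disjoint, so these terms sum to $\lesssim\alpha\log N$. The total is at most an absolute constant times $N/\kappa_1$. For $\kappa_1$ large this gives (6) and $\delta m\ge\kappa\log m$. The condition $m\ge\kappa s$ holds for $\kappa_0$ large.

*The supremum norm.* Let $H_i=(1-\lambda_i\zeta)/(1-\mu_i\zeta)$. Either $H_i=1$ or $|\mu_i|=1-\delta_I\ge3/4$. On the circle,

$$
|1-\lambda\zeta|^2=(1-|\lambda|)^2+|\lambda|\,\big|1-\lambda\zeta/|\lambda|\big|^2 .
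$$

Hence $|H_i|^2\le|\lambda_i|/|\mu_i|\le e^{2|\lambda_i-\mu_i|}$. Every product of distinct factors $H_i$ is therefore bounded by $e^\tau$.

*One arc.* Let $H_I$ be the product of the factors belonging to $I$. Put $M=s_I|I|$ and $\vartheta=\operatorname{dist}(\omega,I)$, and let a prime denote differentiation in $\omega$. Each nontrivial factor satisfies

$$
|1-H_i|\le\frac{\delta_I}{|1-\mu_i\zeta|},\qquad|H_i'|\le\frac{\delta_I}{|1-\mu_i\zeta|^2},\qquad\|H_i'\|_1\lesssim1 .
$$

Since $\delta_I\le|I|$, it follows that

$$
|1-H_I|\lesssim e^\tau\min(1,M/\vartheta),\qquad|H_I'|\lesssim e^\tau M/\vartheta^2,\qquad\|H_I'\|_1\lesssim e^\tau s_I.\tag{12}
$$

The inequality $\min(1,M/\vartheta)\le\sqrt{M/\vartheta}$ and $|I|\lesssim\sqrt M$ give $\|1-H_I\|_1\lesssim e^\tau\sqrt M$. We next show that

$$
\|H_I(e^{ih}\,\cdot)-H_I\|_1\lesssim e^\tau\sqrt{hM}\qquad(0<h\le\pi).\tag{13}
$$

If $h\le|I|/s_I$, this follows from the third bound in (12), because $hs_I\le\sqrt{hM}$.

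Otherwise $|I|\le\sqrt{hM}$. Put $\vartheta_0=2\max(h,\sqrt{hM})$. By the second bound in (12), the region $\vartheta>\vartheta_0$ contributes $\lesssim e^\tau hM/\vartheta_0\le e^\tau\sqrt{hM}$. By the first bound, the remaining region contributes at most

$$
2\int_{\vartheta\le2\vartheta_0}|1-H_I|\lesssim e^\tau\Big(|I|+\min\big(\vartheta_0,\sqrt{M\vartheta_0}\big)\Big)\lesssim e^\tau\sqrt{hM}.
$$

This proves (13). Since $|I|<s_I/\alpha$, we obtain $[1-H_I]\lesssim e^\tau s_I/\sqrt\alpha$.

*All arcs.* Telescope the product $H=\prod_IH_I$, both in $1-H$ and in $H(e^{ih}\,\cdot)-H$. This gives

$$
[1-H]\le e^\tau\sum_I[1-H_I]\lesssim e^{2\tau}\frac s{\sqrt\alpha}\lesssim e^{2\tau}\sqrt{t\log N}.\qquad∎
$$

## Appendix D: Proof of Theorem 1

Take $H$ from Lemma 3 and $Q$ from Lemma 2. For $\kappa_1$ large, $\|Q\|_\infty\le1/N$. By (3), both $H$ and $1/H$ are analytic on $Z(4\epsilon)$, where

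$$
|H^{\pm1}-1|\lesssim\tau e^{\kappa\tau}\lesssim\sqrt t\,e^{\kappa t}.\tag{14}
$$

Let $\Theta$ be the polynomial of degree less than $\deg\varphi$ that interpolates $1/H-1$ at the roots of $\varphi$, with multiplicity. Put $\Theta=0$ if $\varphi=1$. On $\partial Z(3\epsilon)$ we have $|\varphi|\gtrsim1$. Hermite's contour formula therefore bounds the coefficients of $\Theta$ by $\kappa\sqrt t\,e^{\kappa t}$.

The function

$$
G=\frac{1-(1+\Theta)H}{\varphi}
$$

is analytic on $Z(4\epsilon)$. By the maximum principle on $Z(3\epsilon)$ and Cauchy's estimate, $G$ and its derivative are $\lesssim\sqrt t\,e^{\kappa t}$ on $Z(2\epsilon)$.

Let $\chi$ be a fixed Lipschitz function on the circle that equals $1$ in $Z(\epsilon)$ and $0$ outside $Z(2\epsilon)$. Then

$$
G=\chi G+\frac{1-\chi}{\varphi}\big((1+\Theta)(1-H)-\Theta\big).
$$

The first term has Lipschitz norm $\lesssim\sqrt t\,e^{\kappa t}$, and $(1-\chi)/\varphi$ has Lipschitz norm $\lesssim1$. By (4) and Lemma 3,

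$$
\|G\|_\infty\lesssim e^{\kappa t},\qquad[G]\lesssim e^{\kappa t}\sqrt{t\log N}.
$$

Set $F^\circ=G+(1+\Theta)HQ$. The added term has supremum $\lesssim e^{\kappa t}/N$. By (4), its $[\,\cdot\,]$ norm is $\lesssim e^{\kappa t}N^{-1/2}\le e^{\kappa t}\sqrt t$. Hence $F^\circ$ satisfies both required bounds.

Finally,

$$
1-\varphi F^\circ=(1+\Theta)\,a\,\frac{1-\varphi Q}{\tilde a}
$$

is a polynomial divisible by $a$. The rational function $F^\circ$ has no pole at a root of $\varphi$, so it is itself a polynomial. Its degree is at most $m+\deg\varphi\le N/8$. ∎

## Appendix E: Proof of Theorem 2

Keep $m$ and $\delta_*$ from Appendix C, but now take $\mu_i=\lambda_i\min(1,(1-\delta_*)/|\lambda_i|)$ for every mode. The sum in (6) is at most $2s/\delta_*\le m/5$. Lemma 2 with $\delta=\delta_*$ gives a polynomial $Q$ with $\|Q\|_\infty\le e^{-s}/N$. As before, $\|H\|_\infty\lesssim e^{\kappa t}$, and $|1/H|\lesssim e^{\kappa t}$ on $Z(4\epsilon)$.

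We use a standard cutoff [18, §1.4]. Let $T\ge2$ be an integer. On the circle, convolve the indicator of $Z(2\epsilon)$ with one normalized box of half-width $\epsilon/2$ and with $T$ normalized boxes of half-width $\epsilon/(2T)$. The result $\chi$ equals $1$ in $Z(\epsilon)$ and vanishes outside $Z(3\epsilon)$. It satisfies

$$
0\le\chi\le1,\qquad|\chi'|\lesssim1,\qquad|\chi^{(j)}|\le(\kappa T)^j\quad(j\le T).
$$

By Leibniz's rule and Cauchy's estimates, the $T$-th derivatives of $(1-\chi)/\varphi$ and $\chi/H$ are $\lesssim e^{\kappa t}(\kappa T)^T$. Their $\nu$-th Fourier coefficients are therefore $\lesssim e^{\kappa t}(\kappa T/|\nu|)^T$.

Choose $T=\lfloor c\ell\rfloor$ with $c$ small. Let $F_1$ and $F_2$ be the respective Fourier sums over $|\nu|\le\ell$. Both approximate their functions uniformly, with error $\lesssim e^{\kappa t-c\ell}$. Hence the Laurent polynomial

$$
\Delta=1-\varphi F_1-F_2H(1-\varphi Q)
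$$

satisfies $\|\Delta\|_\infty\lesssim e^{\kappa t}(e^{-c\ell}+e^{-s}/N)$.

With $F^\circ$ from Theorem 1, set $F=F_1+\Delta F^\circ$. Then

$$
1-\varphi F=F_2H(1-\varphi Q)+\Delta(1-\varphi F^\circ)
$$

is divisible by $a$. The lags of $F$ lie between $-\ell$ and $\ell+m+\deg\varphi+N/8\le N/3$.

Take $\kappa_2$ large, and then $\kappa_0$ large, noting that $t\le s/\kappa_0$. The estimates above give $\|F-(1-\chi)/\varphi\|_\infty\lesssim1/N$. Since $(1-\chi)/\varphi$ has Lipschitz norm $\lesssim1$, the result follows from (4). ∎

## Appendix F: Proof of Lemma 4

We need two properties of $\|\cdot\|_*$.

First, let $G$ have lags in $[-N,N]$. The coefficients of $G(e^{ih_j}\,\cdot)-G$ are $G_\nu(e^{i\nu h_j}-1)$. Applying Parseval's identity to each dyadic block, and using $|G_0|\le\|G\|_1$, gives

$$
\Big|\sum_\nu G_\nu X_\nu\Big|\le[G]\,\|X\|_*.\tag{15}
$$

Second, let $X$ be centred and Gaussian, with $\mathbb E|\sum_\nu z_\nu X_\nu|^2\le\varsigma^2\sum_\nu|z_\nu|^2$ for all complex $z_\nu$. By Bernstein's inequality, each of the $O(\log N)$ terms of $\|X\|_*$ is at most twice the largest modulus of $O(N)$ Gaussian variables. Each variable has variance $\lesssim h_j2^j\varsigma^2\lesssim\varsigma^2$. Hence

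$$
\mathbb E\|X\|_*^2\lesssim\varsigma^2\log^3N.\tag{16}
$$

Now let $F$ be the filter in the hypothesis. Since $g=F\varphi g$ and filters commute,

$$
(1-\varphi\hat F)g=F(1-\varphi\hat F)(\rho-\xi)
$$

at time $k_*$. Also $\hat F\rho-g=\hat F\xi-(1-\varphi\hat F)g$. Therefore

$$
\hat g-g(k_*)=\big((\hat F+F-\varphi F\hat F)\xi\big)(k_*)-\big(F(1-\varphi\hat F)\rho\big)(k_*).
$$

Both $F$ and $\hat F$ are feasible, so (4) gives $[\hat F+F-\varphi F\hat F]\lesssim R_1(1+R_2)$. By (15) and the optimality of $\hat F$,

$$
|\hat g-g(k_*)|\lesssim R_1(1+R_2)\,\big\|(\xi(k_*-\nu))_{|\nu|\le N}\big\|_*+R_1\operatorname{res}(F).
$$

The right side no longer involves $\hat F$. Moreover, $(1-\varphi F)\rho=(1-\varphi F)\xi$ is Gaussian with spectral density $\lesssim\sigma^2(1+R_2)^2$. Applying (16) to both terms proves the lemma. ∎

## Appendix G: Proof of Theorem 3

Treat each fault channel separately, with $k_*=N-q+q_0$.

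For part 1, take $\ell'=0$ and let $R_1,R_2$ be the bounds of Theorem 1. For part 2, take $\ell'=\ell$ and let $R_1,R_2$ be the constant of Theorem 2. These radii do not depend on the modes, and Lemma 4 gives both claims.

For part 3, use the program of part 2 to estimate $g$ at the $\deg\varphi$ consecutive times ending at $k_*-2\ell$. These times lie between $2\ell$ and $N/4$ samples before the end of the record. Each estimate therefore has mean-square error $\lesssim\sigma^2\log^3N$.

Starting from these values, solve $\varphi\hat g=\rho$ forward for $2\ell$ steps. The error obeys $\varphi(\hat g-g)=\xi$.

If $b\ge1$, the Taylor coefficients of $1/\varphi$ are $O((1+\nu)^{b-1})$. The initial errors then contribute $\lesssim\sigma^2\ell^{2b-2}\log^3N$ to the mean-square error, and the noise contributes $\lesssim\sigma^2\ell^{2b-1}$. If $b=0$, the coefficients are summable and the total is $\lesssim\sigma^2\log^3N$. ∎

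## Appendix H: Proof of Theorem 4

*Reduction to two points.* Let $\mathbf v(\zeta)$ be the last column of $V$ in Appendix A. It has a polynomial left inverse, so it vanishes nowhere. Also, $P\mathbf v$ is $\zeta^{q_0}\varphi$ times a polynomial vector.

Put $k_1=N-q_0$. For a complex polynomial $\Pi$ of degree less than $d$, define

$$
X(k_1-j)=\lambda^{-j}\Pi(j)\quad(j\in\mathbb Z),\qquad\mathcal W=\sum_{0\le j\le3N/2}|(\varphi X)(k_1-j)|^2 .
$$

The real and imaginary parts of $\mathbf vX$ belong to $\mathcal E_s$ and satisfy the recurrence in the theorem. Let $f$ be the part with the larger norm at time $N-q$, and choose

$$
x(1)=\sum_{j=0}^{n-1}A_0^j(L-KE)f(-j).
$$

By (8), $\mathbb Er(k)=(Pf)(k)$ for all $1\le k\le N$. Hence $\sum_k|\mathbb Er(k)|^2\lesssim\mathcal W$.

The records $r$ and $y$ determine each other. The pair $(w-Kv,v)$ has covariance at least $c\sigma^2I$, so by (8) the stacked vector $r$ also has covariance at least $c\sigma^2I$. The Kullback–Leibler divergence from the case $(x(1),f)=0$ is thus $\lesssim\mathcal W/\sigma^2$.

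Scale $(x(1),f)$ so that this bound equals one. If two laws have divergence at most one, every estimator has mean-square error at least a constant times the squared distance between the two targets, under one of the laws [19, Ch. 2]. Therefore

$$
\mathcal R\gtrsim\sigma^2\,|(\mathbf vX)(N-q)|^2/\mathcal W.\tag{17}
$$

We build $\Pi$ from the Fejér kernel

$$
S_m(j)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad\sin^2\theta=\frac j{2N},
$$

which is a polynomial of degree $m-1$ in $j$. For $0\le j\le2N$ it satisfies

$$
0\le S_m(j)\le\min\Big(1,\frac{2N}{m^2j}\Big),\qquad S_m(j)=1-O\Big(\frac{m^2j}N\Big).
$$

Moreover, $S_m(j)\ge4/\pi^2$ when $m^2j\le2N$.

*Part 1.* Take $\Pi=S_m$ with $m=\min(d,\lfloor c\sqrt N\rfloor)$. Then $\mathcal W\lesssim N/m^2$. If $c$ is small in terms of $q$, then $S_m$ is close to $1$ at the finitely many points that enter $(\mathbf vX)(N-q)$. Hence $|(\mathbf vX)(N-q)|\ge\frac12|\mathbf v(1/\lambda)|\gtrsim1$. By (17),

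$$
\mathcal R\gtrsim\sigma^2m^2/N\gtrsim\sigma^2\min(t,1).
$$

*Part 2.* We show that about $t$ samples at the end of the record can be prescribed freely. Let

$$
J=\lfloor c_1t\rfloor,\qquad M=\kappa_3J,\qquad m=\lfloor\sqrt{2N/J}\rfloor .
$$

Here $\kappa_3$ is a large integer and $c_1$ is then chosen small. The hypothesis $t\ge\kappa$ makes $J$ large.

Given a unit vector $(z_0,\dots,z_{J-1})$, let $X_0$ vanish at times $k\le k_1-J$ and solve

$$
(\varphi X_0)(k_1-j)=z_j\qquad(0\le j<J).
$$

Up to time $k_1$ we have $|X_0|\le\kappa^J$. Let $\mathcal L_i$ be the Lagrange basis polynomials for the nodes $0,\dots,M-1$, and put

$$
\Pi(j)=\sum_{i<J}\lambda^iX_0(k_1-i)\,\mathcal L_i(j)\Big(\frac{S_m(j)}{S_m(i)}\Big)^{M+1}.
$$

Its degree is less than $(M+1)m\lesssim\kappa_3\sqrt{c_1}\,s$, and hence less than $d$ for small $c_1$. By construction, $X(k_1-j)=X_0(k_1-j)$ for $0\le j<M$.

For $M\le j\le2N$ and $i<J$,

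$$
|\mathcal L_i(j)|\le\frac{j^{M-1}}{i!\,(M-1-i)!}\le\Big(\frac{2ej}M\Big)^M,\qquad\frac{S_m(j)}{S_m(i)}\le\frac{\pi^2J}j .
$$

Consequently, for $\kappa_3$ large,

$$
|\Pi(j)|\le J\kappa^J\Big(\frac{2e\pi^2}{\kappa_3}\Big)^{\kappa_3J}\frac{\pi^2J}j\le\frac1j .
$$

It follows that $\mathcal W\lesssim1$.

Write $\mathbf v/\varphi=\sum_{\nu\ge0}\mathbf h_\nu\zeta^\nu$. If $q-q_0\le J/2$, then

$$
(\mathbf vX)(N-q)=(\mathbf vX_0)(N-q)=\sum_{\nu<J-q+q_0}\mathbf h_\nu\,z_{\nu+q-q_0}.
$$

Optimizing the unit vector in (17) gives $\mathcal R\gtrsim\sigma^2\sum_{\nu<J/2}|\mathbf h_\nu|^2$.

Since $\mathbf v$ has a polynomial left inverse, $(1-\beta\zeta)^{-b(\beta)}$ is a fixed polynomial row vector times $\mathbf v/\varphi$. Comparing Taylor coefficients gives

$$
\sum_{\nu<J/2}|\mathbf h_\nu|^2\gtrsim\sum_{\nu<J/2}\binom{\nu+b(\beta)-1}{b(\beta)-1}^2|\beta|^{2\nu}.
$$

This proves part 2 with $c=c_1/4$. ∎
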